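# On-line Prediction with Kernels and Lipschitz Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper extends the log-determinant bound for Kernel Aggregating Algorithm Regression from oblivious kernel predictors to kernel predictors followed by an arbitrary non-expansive transformation. The transformation may be non-smooth and may have memory. The original terms keep their coefficients, and one term proportional to the degree of non-linearity is added. For every spectrum of the Gram matrix, the bound is shown to be tight up to absolute constants. In particular, the minimax regret against rectified linear predictors in the unit ball of a Hilbert space has order $\sqrt{T\ln T}$, while it is $\sqrt T$ without the rectifier.

## 1 INTRODUCTION

Paper [GKV04] by Gammerman, Kalnishkan, and Vovk introduces Kernel Aggregating Algorithm Regression (KAAR). Its main theorem bounds the regret of KAAR against a kernel predictor $f$ by $a\|f\|^2+Y^2\ln\det(I+\mathbf K/a)$. Here $\mathbf K$ is the Gram matrix of the signals that actually occur. Later work studied the optimality of this bound [BHW21, ZGGR21], the cost of attaining it [JGR19], and predictors that drift [RK26]. In all these papers the prediction is linear in $f$.

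Suppose now that the competitor predicts $\varphi(f(x))$ for some *link* $\varphi$, or feeds $f(x)$ into a stable recurrent filter. Bounds of the log-determinant type are known for smooth generalized linear models [KN04, KSF05, ZV10]. They depend on a second derivative and are vacuous even for the rectifier $\varphi(u)=\max(u,0)$. Paper [RS14] covers general classes of predictors, but its bounds use worst-case sequential entropy rather than the observed Gram matrix.

If the signals are fixed in advance, a contraction does not increase the complexity of a class; see [LT91] for Rademacher averages and [Mou23] for the Gaussian logarithmic loss. For adaptively chosen signals, the contraction inequality of [RST15] loses a factor of $\ln^{3/2}T$. Paper [BDR21] removes this factor under a growth condition on the class.

This paper determines the price of non-linearity for kernel predictors. The algorithm is constructed in Subsect. 3.1. The main result, proved in Subsect. 3.2, contains the inequality of [GKV04] as a special case, and Subsect. 3.3 compares the two. Sect. 4 gives a matching lower bound, which also shows that the logarithmic factor in the sequential contraction inequality cannot be removed altogether. Sect. 5 treats an unknown link.

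The construction borrows several ideas. The two-layer design, in which coarse experts are corrected by chaining, is from [GG15]. Chaining with probability measures in place of nets appears in [AB07, BDR21], and the corrections are made by defensive forecasting [CKZV10]. The main new ingredients are an on-line truncation of the spectrum (Lemma 2) and the adversary of Lemma 5.

## 2 PRELIMINARIES

### 2.1 Protocol

A strategy $\mathfrak A$ plays the following game with a signal space $X$ and a known bound $Y>0$.

**Protocol 1.**
```
FOR t = 1, 2, ...
    a signal x_t ∈ X is announced;
    𝔄 predicts γ_t ∈ ℝ;
    an outcome y_t ∈ [-Y, Y] is announced;
END FOR
```

Its loss on $S=((x_1,y_1),\dots,(x_T,y_T))$ is $\mathrm{Loss}_{\mathfrak A}(S)=\sum_t(y_t-\gamma_t)^2$. Its *regret* against a competitor is this loss minus the loss of the competitor. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

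### 2.2 Kernel predictors

Fix a kernel $\mathcal K(x,x')=\langle F(x),F(x')\rangle$, where $F$ maps $X$ into a Hilbert space $H$. By enlarging $H$ we may assume that it is infinite-dimensional. Write $v_t=F(x_t)$. For $f\in H$ put $f(x)=\langle f,F(x)\rangle$ and $\mathbf f=(f(x_1),\dots,f(x_T))'$.

Let $\mathbf K=(\mathcal K(x_s,x_t))_{s,t\le T}$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, where $\lambda_i=0$ for $i>T$.

**Proposition 1 ([GKV04]).** *If $H$ is separable, then KAAR with parameter $a>0$ satisfies, for every $S$ and every finite linear combination $f$ of vectors $F(x)$,*
$$\mathrm{Loss}_{KAAR}(S)\le\sum_t(y_t-f(x_t))^2+a\|f\|^2+Y^2\ln\det\Big(I+\frac1a\mathbf K\Big).$$

We enlarge the class of competitors as follows.

**Definition 1.** A *transformation* $\Psi$ maps a real sequence $u$ to a real sequence $\Psi(u)$, where $\Psi(u)_t$ is a function of $u_1,\dots,u_t$, of $x_1,\dots,x_t$, and of $y_1,\dots,y_{t-1}$. It is *non-expansive* if $\|\Psi(u)-\Psi(\tilde u)\|\le\|u-\tilde u\|$ for all $T$, all data, and all $u,\tilde u\in\mathbb R^T$, in the Euclidean norm. For $\kappa\in[0,1]$, a transformation is *$\kappa$-averaged* if it has the form
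$$\Gamma(u)=(1-\kappa)u+\kappa\Psi(u)$$
with a non-expansive $\Psi$. We put $\mathrm{Loss}_{\Gamma,f}(S)=\sum_t(y_t-\Gamma(\mathbf f)_t)^2$.

The value $\kappa=0$ gives the predictors of Proposition 1. The value $\kappa=1/2$ covers every non-decreasing 1-Lipschitz link $\varphi$, since $2\varphi(u)-u$ is 1-Lipschitz. The value $\kappa=1$ covers all non-expansive transformations. An example with memory is the recursion $g_t=\varphi(\alpha g_{t-1}+(1-|\alpha|)u_t)$, where $g_0=0$, $|\alpha|<1$, and $\varphi$ is 1-Lipschitz.

### 2.3 Mixtures

We use the Donsker–Varadhan inequality: for probability measures $\rho,\pi$ and a $\rho$-integrable function $h$,
$$\mathbf E_\rho h\le \mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^{h}.\tag{1}$$

**Proposition 2 (see [Vov01]).** *Let experts $\xi$ with a prior $\omega$ output predictions in $[-Y,Y]$ that are measurable in $\xi$. The Aggregating Algorithm merges them with loss at most $-2Y^2\ln\mathbf E_\omega\exp(-\mathrm{Loss}_\xi(S)/(2Y^2))$. By (1), for every $\rho$ this is at most*
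$$\mathbf E_\rho\mathrm{Loss}_\xi(S)+2Y^2\,\mathrm{KL}(\rho\|\omega).$$

From now on $\omega$ is the law of a sequence $\xi=(\xi_1,\xi_2,\dots)$ of independent standard normal variables.

Suppose that vectors $u_1,u_2,\ldots\in H$ arrive one by one. On trial $t$ we can extend an orthonormal system $o_1,\dots,o_{t-1}$ by a vector $o_t$ so that $u_t$ lies in the span of $o_1,\dots,o_t$. We call the lower triangular matrix $L=(\langle u_t,o_s\rangle)_{t,s}$ the *factor* of the sequence. For every $\xi$, the number $(L\xi)_t$ is known on trial $t$.

The next lemma is the calculation from [KN04]. Its proof is given in Appendix A.

**Lemma 1.** *Let $\mathbf G$ be the Gram matrix of $u_1,\dots,u_T$, let $\sigma,b>0$ and $f\in H$, and put $V=\sigma b^{-1/2}L\xi\in\mathbb R^T$. There is a law $\rho$ of $\xi$ under which $\mathbf EV_t=\langle f,u_t\rangle$ for all $t\le T$, and*
$$\mathbf E\|V-\mathbf EV\|^2=\sigma^2\operatorname{tr}\big(\mathbf G(\mathbf G+bI)^{-1}\big),$$
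$$\mathbf E\|V-\mathbf EV\|^2+2\sigma^2\mathrm{KL}(\rho\|\omega)\le b\|f\|^2+\sigma^2\ln\det(I+\mathbf G/b).$$

## 3 TRANSFORMED KERNEL PREDICTORS

### 3.1 The chained version of KAAR

We will approximate $\mathbf f$ at a sequence of scales $b$. A direct use of Lemma 1 charges a small eigenvalue about $\lambda_i/b$ at every scale, which is too much for a tight bound. The following lemma reduces the charge to $(\lambda_i/b)^3$ without looking ahead. Its purpose is similar to that of on-line principal component analysis [KL15].

For $v\in H$ let $vv'$ be the operator $f\mapsto\langle v,f\rangle v$. For $b>0$ put $A_t=bI+\sum_{s\le t}v_sv_s'$ and $s_t=\langle v_t,A_{t-1}^{-1}v_t\rangle$. Define the *$b$-truncated signals* by
$$u_t=v_t-b\,\frac{\ln(1+s_t)}{s_t}\,A_{t-1}^{-1}v_t,$$
with $u_t=0$ if $v_t=0$. Finally, let
$$\chi(z)=\begin{cases}z^3,&0\le z\le1,\\ 1+3\ln z,&z>1.\end{cases}$$

**Lemma 2.** *For every $T$ and every $f\in H$, the $b$-truncated signals and their Gram matrix $\mathbf G$ satisfy*
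$$\sum_{t\le T}\langle f,v_t-u_t\rangle^2\le b\|f\|^2,\qquad \ln\det(I+\mathbf G/b)\le\sum_i\chi(\lambda_i/b).$$

*Proof.* By scaling we may take $b=1$. We work in the span of $v_1,\dots,v_T$, which has some dimension $n$, and replace $f$ by its projection on this span.

For $\tau\in(t-1,t]$ put $v(\tau)=v_t$ and
$$P(\tau)=\sum_{s<t}v_sv_s'+(\tau-t+1)v_tv_t',\qquad A(\tau)=I+P(\tau).$$
The Sherman–Morrison formula gives $A(\tau)^{-1}v_t=A_{t-1}^{-1}v_t/(1+(\tau-t+1)s_t)$. Hence
$$v_t-u_t=\int_{t-1}^tA^{-1}v\,d\tau,\qquad u_t=\int_{t-1}^tPA^{-1}v\,d\tau .$$
The derivative of $A^{-1}$ is $-A^{-1}vv'A^{-1}$. By Jensen's inequality,
$$\sum_t\langle f,v_t-u_t\rangle^2\le\int_0^T\langle f,A^{-1}v\rangle^2d\tau=\langle f,(I-A_T^{-1})f\rangle\le\|f\|^2 .$$

For the second claim let $W=\sum_tu_tu_t'$ and $g(z)=\int_0^z s^2(1+s)^{-3}ds$. We apply Jensen's inequality and then $A_T^{-1}\preceq A(\tau)^{-1}$:
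$$\operatorname{tr}(A_T^{-1}W)=\sum_t\langle u_t,A_T^{-1}u_t\rangle\le\int_0^T\langle v,P^2A^{-3}v\rangle\,d\tau=\sum_ig(\lambda_i).$$
The last equality holds because the integrand is the derivative of $\operatorname{tr}g(P(\tau))$, and $P(T)$ has the same non-zero eigenvalues as $\mathbf K$.

Let $Z$ be obtained from $P(T)$ by replacing each eigenvalue $z$ with $\max(1,z)$. Then $Z^{-1}\preceq I$ and $Z^{-1}\preceq2A_T^{-1}$. By the concavity of $\ln\det$,
$$\ln\det(I+W)\le\ln\det Z+\operatorname{tr}\big(Z^{-1}(I+W)\big)-n\le\sum_i\big(\ln\max(1,\lambda_i)+2g(\lambda_i)\big).$$
We have $g(z)\le z^3/3$ for $z\le1$ and $g(z)\le1/3+\ln z$ for $z>1$. Thus the $i$-th term is at most $\chi(\lambda_i)$. It remains to note that $W$ and $\mathbf G$ have the same non-zero eigenvalues. □

Fix $a>0$ and a $\kappa$-averaged $\Gamma$ with the corresponding $\Psi$. Let $L$ be the factor of $v_1,v_2,\dots$, and let $L^{(k)}$ be the factor of the $a4^{-k}$-truncated signals, $k=0,1,\dots$

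We describe the expert indexed by $\xi$. It starts from the coarse guess $U=Ya^{-1/2}L\xi$. Finer guesses, indexed by integers $k,m\ge0$ and a sequence $\eta$, are
$$V^{k,m}(\eta)=Y2^{-m}(a4^{-k})^{-1/2}L^{(k)}\eta .$$
We also put $V^{-1,m}(\eta)=U$.

A *test* is a tuple $\zeta=(k,m,\tilde m,\eta,\tilde\eta)$. Under the prior $\pi$ its components are independent, each of the three integers equals $j\ge0$ with probability $2^{-j-1}$, and $\eta,\tilde\eta$ have law $\omega$. The test defines the sequence
$$z(\zeta)=\frac{2^m}{Y^2}\Big(\Psi\big(V^{k,m}(\eta)\big)-\Psi\big(V^{k-1,\tilde m}(\tilde\eta)\big)\Big),$$
whose $t$-th element is known before $y_t$ arrives.

Let $\gamma^\xi_t$ be the predictions of the expert and $e_t=y_t-\gamma_t^\xi$ its errors. Put $M_0=1$ and
$$M_t=\mathbf E_\pi\exp\sum_{s\le t}\Big(z_se_s-\tfrac12Y^2z_s^2\Big).$$
For $\gamma,y\in[-Y,Y]$ let
$$\Delta_t(\gamma,y)=(y-\gamma)\big(\Gamma(U)_t-\gamma\big)+2\kappa Y^2(M_t-M_{t-1}),$$
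where $M_t$ is evaluated at $e_t=y-\gamma$. The algorithm CKAAR ('Chained KAAR') works as follows.

**Protocol 2 (CKAAR).**
```
FOR t = 1, 2, ...
    read x_t and extend the factors L, L^(0), L^(1), ...;
    for each ξ let γ_t^ξ be the least γ ∈ [-Y, Y] with Δ_t(γ, Y) ≤ 0;
    merge the γ_t^ξ by the Aggregating Algorithm with prior ω
        and output the result;
    read y_t;
END FOR
```

**Lemma 3.** *The predictions $\gamma_t^\xi$ are well defined and measurable in $\xi$. For all $\xi$ and $T$,*
$$\langle e,\Gamma(U)-\gamma^\xi\rangle\le-2\kappa Y^2(M_T-1).\tag{2}$$

*Proof.* Since $|e_s|\le2Y$, each term in the exponent of $M_t$ is at most $2$. Thus $\Delta_t$ is finite, continuous in $(\gamma,y)$, and convex in $y$.

Let $p=(Y+\gamma)/(2Y)$. A variable $y$ that equals $Y$ with probability $p$ and $-Y$ otherwise has mean $\gamma$. By Hoeffding's lemma it satisfies $\mathbf E\exp(z(y-\gamma))\le\exp(Y^2z^2/2)$ for all real $z$. Therefore
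$$p\,\Delta_t(\gamma,Y)+(1-p)\,\Delta_t(\gamma,-Y)\le0.\tag{3}$$
In particular $\Delta_t(Y,Y)\le0$, so $\gamma_t^\xi$ exists.

We claim that $\Delta_t(\gamma^\xi_t,-Y)\le0$ as well. If $\gamma^\xi_t=-Y$, this is (3). Otherwise every $\gamma<\gamma^\xi_t$ has $\Delta_t(\gamma,Y)>0$, and hence $\Delta_t(\gamma,-Y)\le0$ by (3). The claim then follows by continuity. By convexity $\Delta_t(\gamma_t^\xi,y_t)\le0$, and summation over $t$ gives (2).

Measurability follows by induction on $t$, because $\gamma_t^\xi\le r$ if and only if $\min_{-Y\le\gamma\le r}\Delta_t(\gamma,Y)\le0$. □

### 3.2 Upper bound

Put $h_i=\min(1,\lambda_i/a)$ and
$$D=\ln\det\Big(I+\frac1a\mathbf K\Big),\qquad d=\sum_ih_i,\qquad J=\sum_i\sqrt{h_i/i}.$$
The number $d$ is an effective dimension. The inequality $\min(1,z)\le\log_2(1+z)$ and the Cauchy–Schwarz inequality give
$$d\le D/\ln2,\qquad J\le\sqrt{d(1+\ln T)}.\tag{4}$$

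**Theorem 1.** *There is an absolute constant $C$ with the following property. For every kernel, every $a>0$, every $\kappa$-averaged transformation $\Gamma$, every sequence $S$, and every $f\in H$,*
$$\mathrm{Loss}_{CKAAR}(S)\le\mathrm{Loss}_{\Gamma,f}(S)+a\|f\|^2+Y^2\ln\det\Big(I+\frac1a\mathbf K\Big)+C\kappa R\big(R+Y\sqrt D+YJ\big),\tag{5}$$
*where $R^2=a\|f\|^2+Y^2(1+d)$.*

*Proof.* Fix $S$ and $f$. All sequences below are treated as vectors in $\mathbb R^T$.

*The coarse layer.* Apply Lemma 1 to $v_1,\dots,v_T$ with $\sigma=Y$ and $b=a$. We get a law $\rho$ of $\xi$ such that $\mathbf E_\rho U=\mathbf f$ and
$$\mathbf E_\rho\|U-\mathbf f\|^2\le Y^2d,\qquad \mathbf E_\rho\|U-\mathbf f\|^2+2Y^2\mathrm{KL}(\rho\|\omega)\le a\|f\|^2+Y^2D.\tag{6}$$
The vector $w=(1-\kappa)U+\kappa\Psi(\mathbf f)$ has mean $\Gamma(\mathbf f)$, so
$$\mathbf E_\rho\|y-w\|^2=\mathrm{Loss}_{\Gamma,f}(S)+(1-\kappa)^2\,\mathbf E_\rho\|U-\mathbf f\|^2 .$$
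For each $\xi$ define
$$Q(\xi)=\langle e,\Psi(\mathbf f)-\Psi(U)\rangle-2Y^2(M_T-1).$$
Since $w-\Gamma(U)=\kappa(\Psi(\mathbf f)-\Psi(U))$, inequality (2) gives
$$\mathrm{Loss}_\xi(S)-\|y-w\|^2\le2\langle e,w-\gamma^\xi\rangle\le2\kappa Q(\xi).$$
Together with Proposition 2 and (6), this yields
$$\mathrm{Loss}_{CKAAR}(S)\le\mathrm{Loss}_{\Gamma,f}(S)+a\|f\|^2+Y^2D+2\kappa\,\mathbf E_\rho Q.\tag{7}$$
It remains to estimate $\mathbf E_\rho Q$.

*The finer guesses.* For $k\ge0$ put
$$N_k=\sum_i\chi(4^k\lambda_i/a),\qquad n_k=N_k+k+R^2/Y^2 .$$
The sequence $n_k$ is non-decreasing, $n_k\ge k+1$, and $R/\sqrt{n_k}\le Y$. We can therefore choose an integer $m_k\ge0$ such that $\sigma_k=Y2^{-m_k}$ satisfies
$$\frac{2^{-k}R}{2\sqrt{n_k}}<\sigma_k\le\frac{2^{-k}R}{\sqrt{n_k}}\le2^{-k}Y.\tag{8}$$
As $R\ge Y$, we have $m_k\le k+1+\frac12\log_2n_k\le2n_k$.

Apply Lemma 1 to the $a4^{-k}$-truncated signals, with $b=a4^{-k}$ and $\sigma=\sigma_k$. Denote the resulting law of $\eta$ by $\rho_k$, and put $V^k=V^{k,m_k}(\eta)$. By Lemma 2,
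$$\mathbf E\|V^k-\mathbf EV^k\|^2+2\sigma_k^2\mathrm{KL}(\rho_k\|\omega)\le4^{-k}R^2+\sigma_k^2n_k,\qquad\|\mathbf EV^k-\mathbf f\|^2\le4^{-k}R^2 .$$
By (8), the right-hand side of the first inequality is at most $2\cdot4^{-k}R^2$ and also at most $5\sigma_k^2n_k$. Put $Z^k=\Psi(V^k)$. Since $\Psi$ is non-expansive,
$$\mathrm{KL}(\rho_k\|\omega)\le\tfrac52n_k,\qquad\mathbf E\|Z^k-\Psi(\mathbf f)\|^2\le3\cdot4^{-k}R^2.\tag{9}$$
Put also $Z^{-1}=\Psi(U)$, $m_{-1}=0$, and $\rho_{-1}=\omega$. By (6), the second inequality in (9) holds for $k=-1$ after averaging over $\xi\sim\rho$.

*The chain.* Let $\pi_k$ be the law of a test whose integer components are $(k,m_k,m_{k-1})$ and whose sequences $\eta\sim\rho_k$ and $\tilde\eta\sim\rho_{k-1}$ are independent. Then
$$\mathrm{KL}(\pi_k\|\pi)\le(k+m_k+m_{k-1}+3)\ln2+5n_k\le10n_k .$$
Under $\pi_k$ we have $z=(Z^k-Z^{k-1})/(Y\sigma_k)$. Fix $\xi$; this fixes $e$ and $M_T$. Apply (1) to the exponent in the definition of $M_T$ and multiply by $Y\sigma_k$:
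$$\langle e,\mathbf EZ^k-\mathbf EZ^{k-1}\rangle\le Y\sigma_k(10n_k+\ln M_T)+\frac{Y}{2\sigma_k}\mathbf E\|Z^k-Z^{k-1}\|^2.\tag{10}$$

We sum (10) over $k\ge0$. By (9), the left-hand sides telescope to $\langle e,\Psi(\mathbf f)-\Psi(U)\rangle$. By (8), the terms containing $\ln M_T$ add up to at most $2Y^2M_T$. After averaging over $\xi\sim\rho$, (9) and (8) give
$$\mathbf E\|Z^k-Z^{k-1}\|^2\le30\cdot4^{-k}R^2\le120\,\sigma_k^2n_k .$$
Consequently,
$$\mathbf E_\rho Q\le2Y^2+70Y\sum_k\sigma_kn_k\le2Y^2+70YR\sum_k2^{-k}\Big(\sqrt{N_k}+\sqrt k+\frac RY\Big).\tag{11}$$
The last sum is handled by an elementary estimate, which is proved in Appendix B.

**Lemma 4.** $\sum_{k\ge0}2^{-k}\sqrt{N_k}\le C(\sqrt D+J)$.

Since $R\ge Y$, we obtain $\mathbf E_\rho Q\le CR(R+Y\sqrt D+YJ)$. Substitution into (7) completes the proof. □

### 3.3 Comparison with KAAR

For $\kappa=0$, inequality (5) is that of Proposition 1. To see what happens for $\kappa>0$, fix $f$ and $Y$, assume $\mathcal K(x,x)\le1$, and let $T$ grow.

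*Finite rank.* Suppose that $F(X)$ spans a space of dimension $n$, and take $a=1$. Then $D\le n\ln(1+T/n)$, $d\le n$, and $J\le2\sqrt n$. The regret is at most
$$nY^2\ln T+O(\sqrt{\ln T}).$$
Thus the leading coefficient for linear predictors survives every non-expansive transformation.

*Polynomial decay.* Suppose that $D=O((T/a)^\beta)$ uniformly in $a>0$, where $0<\beta<1$. By [JAT26, Corollary 7], the Matérn kernel of smoothness $\nu$ on $[0,1]^n$ has this property with $\beta=n/(2\nu+n)$. At $a=\lambda_i>0$ we have $D\ge i\ln 2$, so $\lambda_i=O(Ti^{-1/\beta})$. Hence $J=O((T/a)^{\beta/2})$ for $a\le T$. With $a=T^{\beta/(1+\beta)}$ the regret is
$$O\big(T^{\beta/(1+\beta)}\big).$$
This is the rate given by Proposition 1, with no logarithmic loss.

*Arbitrary bounded kernels.* With $a=\sqrt T$ we have $D,d\le\sqrt T$. By (4) the regret is
$$(\|f\|^2+Y^2)\sqrt T+O\big(\kappa\sqrt{T\ln T}\big).\tag{12}$$

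Unlike KAAR, the new algorithm needs to know $Y$. It also involves integrals for which we have no efficient evaluation method.

## 4 LOWER BOUNDS

In this section $X=l_2$, the kernel is the scalar product, and $\Gamma$ applies the link
$$\varphi_\kappa(u)=(1-\kappa)u+\kappa|u|$$
to each coordinate. Note that $\varphi_{1/2}$ is the rectifier.

### 4.1 An adversary that reuses the norm

The absolute value hides signs. An adversary can therefore fix the relative signs of the coordinates of $f$ in stages, and gain from the same norm at every stage.

**Lemma 5.** *Let $B>0$. For $j=0,\dots,p-1$ let $r_j\ge0$ be an integer, $s_j\ge0$, and $w_j=r_js_j^2$. For every strategy there are a sequence $S$ and a vector $f$ with $\|f\|=B$ such that:*

*(i) $S$ consists of $2^jr_j$ signals of norm $s_j$ for each $j$;*

*(ii) $\lambda_{2^j}\le\sum_{l\ge j}w_l$ for $j=0,\dots,p$;*

*(iii) the regret against $\varphi_\kappa(f(x))$ is at least*
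$$\frac{\kappa YB}{\sqrt3}\sum_j\sqrt{2^jw_j}-B^2\sum_jw_j .$$

*Proof.* Take a complete binary tree with its root at depth $0$. Attach $2^p$ orthonormal vectors to its leaves, and process the depths $j=p-1,\dots,0$ in this order.

Consider a node of depth $j$ whose children carry vectors $g_1$ and $g_2$. Present the signal $s_j(g_1+g_2)/\sqrt2$ exactly $r_j$ times, with independent equiprobable outcomes $\pm Y$. Let $\Sigma$ be the sum of these outcomes. Attach to the node the vector $(g_1+g_2)/\sqrt2$ if $\Sigma>0$, and $(g_1-g_2)/\sqrt2$ otherwise. Finally, let $f$ be $\pm B$ times the vector at the root, with the sign chosen so that $\sum_ty_tf(x_t)\ge0$.

Claim (i) is clear. Different nodes of one depth have disjoint sets of leaves. Hence depth $j$ contributes $w_j$ times an orthogonal projection of rank $2^j$ to $\sum_tx_tx_t'$. The depths smaller than $j$ have total rank at most $2^j-1$, and the other depths have total norm at most $\sum_{l\ge j}w_l$. This proves (ii).

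Consider a node of depth $j$. The projection of $f$ on the span of its leaves is $\pm B2^{-j/2}$ times the vector attached to it. On the signals of this node, $|f(x_t)|$ therefore equals $s_jB2^{-j/2}$ if $\Sigma>0$ and $0$ otherwise. For $r_j\ge1$, Hölder's inequality gives
$$\mathbf E\max(\Sigma,0)=\tfrac12\mathbf E|\Sigma|\ge\frac{(\mathbf E\Sigma^2)^{3/2}}{2(\mathbf E\Sigma^4)^{1/2}}\ge\frac{Y\sqrt{r_j}}{2\sqrt3}.$$
Summing over the nodes, we get
$$\mathbf E\sum_ty_t|f(x_t)|\ge\frac{YB}{2\sqrt3}\sum_j\sqrt{2^jw_j}.\tag{13}$$

The expected loss of the strategy is at least $TY^2$. By the choice of sign and the inequality $|\varphi_\kappa(u)|\le|u|$, the loss of the competitor is at most $TY^2-2\kappa\sum_ty_t|f(x_t)|+\lambda_1B^2$. Thus (iii) holds in expectation, and hence for some outcomes. □

### 4.2 Tightness for every spectrum

Let $\mu_1\ge\mu_2\ge\dots\ge0$ have finitely many non-zero terms, and let $B>0$. Consider all finite sequences $S$ with $\|x_t\|\le Y/B$ for all $t$ and $\lambda_i\le\mu_i$ for all $i$. Let $\mathcal R$ be the infimum over strategies of the supremum of the regret against $\varphi_\kappa(f(x))$, taken over these sequences and over $\|f\|\le B$.

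**Theorem 2.** *Compute $D$ and $J$ from $\mu_1,\mu_2,\dots$, and let $a>0$ be the solution of $aB^2=Y^2(1+D)$. For every $\kappa\in[0,1]$,*
$$c\big(aB^2+\kappa YB\sqrt a\,J\big)-Y^2\le\mathcal R\le C\big(aB^2+\kappa YB\sqrt a\,J\big),$$
*and CKAAR achieves the upper bound.*

*Proof.* The quantities $D,d,J$ are non-decreasing in the eigenvalues. By (4) we have $R^2\le CaB^2$, so the upper bound follows from Theorem 1. For the lower bound we use two adversaries.

*The first adversary* treats the coordinates $i$ with $\mu_i>0$ in turn. Put $\ell_i=\ln(1+\mu_i/a)$ and $\beta_i=Y\sqrt{\ell_i/a}$. Take a large integer $r$, and let the signal be $s=\sqrt{\mu_i/r}$ times the $i$-th basis vector. Count trials from the start of this stage, and let $\theta_t$ minimize
$$a(\theta-\beta_i/2)^2+\sum_{j\le t}(y_j-s\theta)^2 .$$
The adversary chooses $y_t=s\theta_{t-1}\pm Y/2$ so that $|y_t-\gamma_t|\ge Y/2$. The stage ends when $|\theta_t-\beta_i/2|\ge\beta_i/4$ or $t=r$.

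Completing the square shows that $|\theta_t-\theta_{t-1}|\le sY/(2a)$ and that the minimum grows on trial $t$ by $\frac{Y^2}4\big(1-\frac{s^2}{a+ts^2}\big)$. For large $r$, the signals and outcomes are therefore admissible and $\theta_t$ stays in $[0,\beta_i]$. In particular, $\varphi_\kappa(s\theta_t)=s\theta_t$. The regret of the stage against its final $\theta_t$ is at least
$$a(\theta_t-\beta_i/2)^2+\frac{Y^2}4\sum_{j\le t}\frac{s^2}{a+js^2}.$$
In the first stopping case this is at least $Y^2\ell_i/16$. In the second case the sum tends to $\ell_i$ as $r\to\infty$, so the same bound holds for large $r$. The final values of $\theta$ form a vector $f$ with $\|f\|^2\le\sum_i\beta_i^2\le B^2$. Hence
$$\mathcal R\ge Y^2D/16=(aB^2-Y^2)/16.\tag{14}$$

*The second adversary* is that of Lemma 5. Put $\nu_j=\min(a,\mu_{2^{j+1}-1})$, choose $p$ with $\nu_p=0$, and let $w_j=\nu_j-\nu_{j+1}$. Take $r_j$ so large that $s_j=\sqrt{w_j/r_j}\le Y/B$. For $2^j\le i<2^{j+1}$ we have $\lambda_i\le\nu_j\le\mu_i$, so the sequence is admissible.

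Group the indices $i$ into the ranges $2^{j+1}-1\le i<2^{j+2}-1$, and use $\sqrt{\nu_j}\le\sum_{l\ge j}\sqrt{w_l}$. This gives
$$\sqrt a\,J\le2\sum_j\sqrt{2^j\nu_j}\le7\sum_l\sqrt{2^lw_l}.$$
Since $\sum_jw_j\le a$, Lemma 5 yields
$$\mathcal R\ge\kappa YB\sqrt a\,J/13-aB^2.\tag{15}$$
Adding (15) to $32$ times (14) completes the proof. □

Up to constants, $J$ is Dudley's entropy integral of the ellipsoid with semi-axes $\sqrt{h_i}$, while $\sqrt d$ is its Gaussian width (see [Tal14]). For fixed signals the entropy integral can be an overestimate. Theorem 2 shows that adaptively chosen signals attain it.

**Corollary 1.** *Fix $\kappa\in(0,1]$ and $Y=1$. The minimax regret over $T$ trials with $\|x_t\|\le1$, against the predictors $\varphi_\kappa(f(x))$ with $\|f\|\le1$, is $\Theta(\sqrt{T\ln T})$.*

*Proof.* The upper bound is (12), which is uniform over $\|f\|\le1$.

For the lower bound let $T$ be large. Let $m=\Theta(\ln T)$ be the number of integers $j$ with $T^{2/3}\le2^j\le T^{5/6}$. In Lemma 5 take $B=1$ and $s_j=1$. Put $r_j=\lfloor T/(m2^j)\rfloor$ for these $j$, and $r_j=0$ otherwise. At most $T$ trials are used, and we fill the rest with zero signals and outcomes. We have $\sum_j\sqrt{2^jw_j}\ge\sqrt{mT/2}$ and $\sum_jw_j\le2T^{1/3}$, which gives the claim. □

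For these signals, (13) gives $\mathbf E\sup_{\|f\|\le1}\sum_ty_t|f(x_t)|\ge c\sqrt{T\ln T}$. On the other hand, any adaptively chosen signals of norm at most $1$ satisfy
$$\mathbf E\sup_{\|f\|\le1}\sum_ty_tf(x_t)=\mathbf E\Big\|\sum_ty_tx_t\Big\|\le\sqrt T .$$
A contraction inequality for sequential Rademacher complexity that holds for all classes must therefore lose a factor of order at least $\sqrt{\ln T}$.

## 5 UNKNOWN LINKS

So far the transformation has been given in advance. A small change in the algorithm lets it compete with all Lipschitz links at once.

**Theorem 3.** *Fix $a>0$, a horizon $T$, and $G>0$, and put $q=\lceil(TG^2/Y^2)^{1/3}\rceil$. There is a strategy with the following property. For every $S$ of length $T$, every $f\in H$ with $\max_t|f(x_t)|\le G$, and every 1-Lipschitz $\varphi$ with $\varphi(0)=0$, inequality (5) holds for the competitor $\varphi(f(x))$, with $\kappa=1$ and*
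$$R^2=a\|f\|^2+Y^2(1+d+q).$$

*Proof.* Split $[-G,G]$ into intervals of length $\delta_k=G/(q2^k)$. Let $\Phi_k$ consist of the continuous functions that vanish at $0$, have slope $\pm1$ on each interval, and have slope $0$ outside $[-G,G]$. Then $\ln|\Phi_k|=2q2^k\ln2$.

Choose the slopes greedily, moving outwards from $0$. This gives $\varphi_k\in\Phi_k$ that is within $\delta_k$ of $\varphi$ at the grid points, and hence within $2\delta_k$ on $[-G,G]$. Thus
$$\|\varphi_k(\mathbf f)-\varphi(\mathbf f)\|^2\le4T\delta_k^2\le4\cdot4^{-k}R^2.\tag{16}$$

We modify CKAAR with $\kappa=1$ in two ways.

- An expert is a pair $(\xi,\psi_*)$, where $\psi_*$ has the uniform prior on $\Phi_0$. It uses $\psi_*(U)$ in place of $\Gamma(U)$.
- A test with index $k$ also contains independent uniformly distributed $\psi\in\Phi_k$ and $\tilde\psi\in\Phi_{k-1}$, with $\tilde\psi=\psi_*$ for $k=0$. These replace the first and the second occurrence of $\Psi$ in $z(\zeta)$.

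Lemma 3 is unaffected. In the proof of Theorem 1 we use the new $R$, add $q2^k$ to $n_k$, and replace $\Psi(\mathbf f)$ by $\varphi(\mathbf f)$. Put $\varphi_{-1}=\varphi_0$. We concentrate $\rho$ on $\psi_*=\varphi_0$ and $\pi_k$ on $(\psi,\tilde\psi)=(\varphi_k,\varphi_{k-1})$, so that $Z^k=\varphi_k(V^k)$ and $Z^{-1}=\varphi_0(U)$.

Four estimates change.

1. The right-hand side of (7) increases by $2Y^2\ln|\Phi_0|\le3R^2$.
2. By (16) and the Lipschitz property of $\varphi_k$, the constant $3$ in (9) becomes $14$.
3. The bound on $\mathrm{KL}(\pi_k\|\pi)$ becomes $13n_k$.
4. The sum in (11) gains $\sum_k2^{-k}\sqrt{q2^k}\le4R/Y$.

Each of these changes affects only the absolute constant in (5). □

## Appendix A: Proof of Lemma 1

Regard $L$ as a $T\times T$ matrix, so that $\mathbf G=LL'$. Under $\rho$, let $(\xi_1,\dots,\xi_T)$ be normal with mean $m$ and covariance $\Sigma$, where
$$m_s=\sqrt b\,\langle f,o_s\rangle/\sigma,\qquad\Sigma=(I+L'L/b)^{-1}.$$
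The other coordinates remain independent and standard normal.

Since $u_t$ lies in the span of $o_1,\dots,o_t$, we have $\mathbf EV_t=\langle f,u_t\rangle$. Next,
$$\mathbf E\|V-\mathbf EV\|^2=\frac{\sigma^2}b\operatorname{tr}(L'L\Sigma)=\sigma^2(T-\operatorname{tr}\Sigma).$$
This is the stated variance, because $L'L$ and $LL'$ have the same eigenvalues. Finally,
$$2\,\mathrm{KL}(\rho\|\omega)=\|m\|^2+\operatorname{tr}\Sigma-T-\ln\det\Sigma .$$
Multiply this equality by $\sigma^2$ and add the previous one. The result is $\sigma^2\|m\|^2+\sigma^2\ln\det(I+\mathbf G/b)$, and $\sigma^2\|m\|^2\le b\|f\|^2$ by Bessel's inequality.

## Appendix B: Proof of Lemma 4

For all $z\ge0$ and $k\ge0$,
$$\chi(4^kz)=\chi\big(4^k\min(1,z)\big)+3\ln\max(1,z).$$
Group the indices into the ranges $2^j\le i<2^{j+1}$ and use the monotonicity of $\chi$ and $h_i$. We get
$$\sqrt{N_k}\le\sqrt{3D}+\sum_{j\ge0}\sqrt{2^j\chi(4^kh_{2^j})}.$$

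Let $0<h\le1$ and $z_k=4^kh$. Then
$$\sum_k2^{-k}\sqrt{\chi(z_k)}=\sqrt h\sum_k\sqrt{\chi(z_k)/z_k}\le C\sqrt h .$$
Indeed, $\sqrt{\chi(z)/z}$ equals $z$ for $z\le1$ and is at most $3z^{-1/4}$ for $z>1$, so both parts of the sum are dominated by geometric series. Therefore
$$\sum_k2^{-k}\sqrt{N_k}\le2\sqrt{3D}+C\sum_j\sqrt{2^jh_{2^j}}.$$

For $j\ge1$, the terms of $J$ with $2^{j-1}<i\le2^j$ add up to at least $\frac12\sqrt{2^jh_{2^j}}$. The first term of $J$ is $\sqrt{h_1}$. Hence the last sum is at most $2J$, which proves the lemma.
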